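# The limits of correlation-based accuracy formulas for z-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron (2010) computes the accuracy of summaries of many z-values from their correlations. That calculation uses normality of pairs, while its supporting theory gives normality of single z-values. We ask how much survives when z-values are computed row by row from $n$ independent arrays with unit-variance normal margins and an arbitrary copula. The setting is one-sample, with null or local non-null means, sign-equivariant statistics, smooth additive summaries, and large $n$.

Suppose the statistic may waste $\lambda\sqrt n$ observations, $0\le\lambda\le n^{1/100}$. The smallest worst-case error of a standard deviation formula based on the means and the full correlation matrix of the data is then $n^{-1/2}e^{-\lambda^2/8}$, up to a power of $1+\lambda$. The lower bound holds with uncorrelated rows, and a new randomized statistic gives the upper bound. Error $1/n$ therefore costs $(2+o(1))\sqrt{n\log n}$ observations.

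If all cases are null, the rms correlation is bounded by $\alpha\ge1/n$, and $\lambda\ge1$, the optimal error is smaller by a factor $\sqrt\alpha$. In that setting Efron's normal-theory formula for Student z-values has error $O(\sqrt{\alpha/n})$ whatever the copula, and no statistic wasting $O(\sqrt n)$ observations does better in order.

*Key words:* rms correlation, correlation penalty, copula, deficiency, multilinear polynomial, minimax lower bound

## 1 Introduction

A microarray study reduces an $N\times n$ data matrix $X$ to $N$ z-values, and then to summaries such as $\hat F(x)=\#\{z_i>x\}/N$. Efron (2010) approximates the effect of dependence on $\operatorname{sd}\hat F(x)$ by a correlation penalty. For standard normal z-values with negligible mean correlation the penalty is

$$\alpha\,|x|\varphi(x)/\sqrt2, \tag{1.1}$$

where $\alpha$ is the root mean square (rms) correlation, estimated from the rows of $X$. The derivation needs each pair $(z_i,z_j)$ to be bivariate normal. Efron's second theorem shows that each single $z_i$ is normal to order $1/n$ under local alternatives. This paper concerns the gap between the two statements.

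Here is an example. Let $X_{il}=s_{il}Y_l$, with independent standard normal $Y_l$ and independent fair signs $s_{il}$. The z-values $n^{-1/2}\sum_lX_{il}$ are exactly standard normal and uncorrelated. They share the conditional variance $\sum Y_l^2/n$, however, which to first order produces the penalty (1.1) with $\alpha=n^{-1/2}$. For scale, Efron's leukemia study has $n^{-1/2}=.118$ and $\hat\alpha=.11$.

Studentizing repairs this example. Perhaps some better statistic repairs all of them? We show that this is impossible without a substantial loss of information, and we find the exchange rate. Consider the one-sample model of Section 2, with normal margins, local means and smooth summaries. If a row-wise statistic may waste $\lambda\sqrt n$ observations, $\lambda\le n^{1/100}$, then the best formula using the means and correlations of $X$ has worst-case error

$$n^{-1/2}e^{-\lambda^2/8}, \tag{1.2}$$

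up to a power of $1+\lambda$.

Section 2 states this result, its counterpart under the complete null, and a positive result for Student's $t$. Section 3 proves the lower bounds, and Sections 4 and 5 the upper bounds. Section 6 contains remarks, among them a bound that applies when the correlations of the z-values themselves are also known. Section 7 is a summary.

The variance calculations of Owen (2005), Efron (2007, 2010), Schwartzman and Lin (2011), Azriel and Schwartzman (2015), and Delattre and Roquain (2016) start from normal-theory joint distributions. Mei and Jiang (2022) treat weakly dependent $t$-statistics from Gaussian arrays. Clarke and Hall (2009) and Hall and Wang (2010) allow non-Gaussian data but study exceedances of high thresholds. I know of no earlier lower bound of the form (1.2) that holds across test statistics.

Several tools are borrowed. Sign-change models for $t$-statistics appear in Efron (1969). The product $\prod(1+itx_l)$ is familiar from McLeish (1974), and adding noise to complete a quadratic variation is standard in martingale limit theory. Multilinear polynomials underlie the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). Replacing a signed kernel by its normalized positive part is a device used by Lou, Bresler and Pananjady (2024).

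## 2 The accuracy of correlation formulas

The columns of $X$ are independent with common law $P$. The $i$th margin of $P$ is $\mathcal N(\mu_i/\sqrt n,1)$, with $|\mu_i|\le1$, and $P$ is otherwise arbitrary. Write $R=(\rho_{ij})$ for its correlation matrix, and

$$\alpha_k=N^{-2}\sum_{i,j}\rho_{ij}^k,\qquad \alpha(R)=\alpha_2^{1/2}.$$

The diagonal is included, so $\alpha(R)^2$ differs from Efron's $\alpha^2$ by at most $1/N$. For a row $x\in\mathbb R^n$ put

$$Z=n^{-1/2}\sum_l x_l,\qquad V=n^{-1}\sum_lx_l^2,\qquad S=\sqrt n\,(V-1).$$

$E_\mu$ denotes expectation for a row with parameter $\mu$. Throughout, $\xi$ is standard normal and $\mathrm{He}_k$ is the $k$th Hermite polynomial.

A *rule* turns a row into a number $z$, possibly using randomization that is independent across rows. We require that changing the sign of the row changes the sign of $z$, in law. The *loss* of the rule is

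$$\varepsilon(z)=\sup_{|\mu|\le1}E_\mu(z-Z)^2. \tag{2.1}$$

Adding independent normal noise of variance $\varepsilon$ to $Z$ leaves the information of $n/(1+\varepsilon)$ observations. We therefore call $n\varepsilon(z)$ the number of observations wasted, in the spirit of Hodges and Lehmann (1970). Student's z-value $\Phi^{-1}(F_{n-1}(t))$ wastes $O(1)$ observations (Section 5).

Our summaries are smoothed versions of $\hat F$:

$$Q_h=\frac1N\sum_ih(z_i)=h(-\infty)+\int h'(x)\hat F(x)\,dx,\qquad \|h\|=\sum_{j=1}^7\int|h^{(j)}|. \tag{2.2}$$

Define the *ambiguity* of a rule by

$$\mathcal A(z)=\sup\big|\operatorname{sd}_PQ_h-\operatorname{sd}_{P'}Q_h\big|. \tag{2.3}$$

The supremum is over all $N$, all $\|h\|\le1$, and all $P,P'$ having the same means and the same $R$. The best formula for $\operatorname{sd}Q_h$ in terms of the means and $R$ has worst-case error exactly $\mathcal A(z)/2$. Let $\mathcal A_0(z,\alpha)$ be the same supremum restricted to the *complete null*, where all $\mu_i=0$, and to $\alpha(R)\le\alpha$.

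Below, $c$ and $C$ are absolute positive constants, $n$ exceeds an absolute constant, and

$$0\le\lambda\le n^{1/100},\qquad L=1+\lambda .$$

**Theorem 1.** *(a) For every rule with $\varepsilon(z)\le\lambda/\sqrt n$ and every $N$, there are a law with $R=I$ and a function with $\|h\|\le1$ such that*

$$\operatorname{sd}Q_h\ge cL^{-5}n^{-1/2}e^{-\lambda^2/8}.$$

*The same lower bound holds for $\operatorname{sd}\hat F(x)$ at some $x$, and for $\mathcal A(z)$.*

*(b) Some rule with $\varepsilon(z)\le\lambda/\sqrt n$ has $\mathcal A(z)\le Cn^{-1/2}e^{-\lambda^2/8}$.*

Solving for $\lambda$ shows that, for fixed $r>1/2$, the least waste compatible with $\mathcal A(z)\le n^{-r}$ is

$$(1+o(1))\sqrt{(8r-4)\,n\log n}\quad\text{observations.} \tag{2.4}$$

**Theorem 2.** *For $0<\alpha\le1$, every rule with $\varepsilon(z)\le\lambda/\sqrt n$ has*

$$\mathcal A_0(z,\alpha)\ge cL^{-4}\sqrt{\alpha/n}\;e^{-\lambda^2/8}.$$

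*If $\lambda\ge1$, some such rule has $\mathcal A_0(z,\alpha)\le CL^3\sqrt{\alpha/n}\,e^{-\lambda^2/8}$ for all $\alpha\ge1/n$.*

Let $c_k=E\{h(\xi)\mathrm{He}_k(\xi)\}/\sqrt{k!}$. Under the complete null, Efron's normal-theory calculation gives $\operatorname{Var}Q_h=\sum_{k\ge1}c_k^2\alpha_k$.

**Theorem 3.** *For Student z-values under the complete null, and for every $N$ and every copula,*

$$\Big|\operatorname{sd}Q_h-\Big(\sum_{k\ge1}c_k^2\alpha_k\Big)^{1/2}\Big|\le C\|h\|\Big\{\sqrt{\alpha(R)/n}+1/n\Big\}.$$

The formula's standard deviation is at least $|c_2|\alpha(R)$. For fixed $h$ with $c_2\neq0$, it is thus ratio-consistent under the complete null whenever $n\alpha(R)\to\infty$. Conversely, by Theorem 2, no rule wasting $O(\sqrt n)$ observations has error $o(\alpha)$ when $n\alpha$ is bounded. With non-null cases present, Theorem 1 raises this threshold for $\alpha$ from $1/n$ to $n^{-1/2}$.

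## 3 Lower bounds

The idea is that a row with $V>1+\varepsilon$ is too noisy for any statistic to behave on it as an efficient statistic does on average. Such rows have probability about $e^{-\lambda^2/4}$, and a copula can make them occur together.

Put $K=4L$. Let $g$ be odd and smooth, with $g'=1$ on $[0,K]$, falling to $0$ on $[K,K+1]$ with a fixed profile, and vanishing thereafter. For $0\le\tau\le1/(20L^2)$ write $\operatorname{sh}y=\sinh(\tau y)/\tau$, read as $y$ when $\tau=0$. Define $H$ by $H(0)=0$ and $H'=g'\operatorname{sh}$. Then $\|g\|\le CL$ and $\|H\|\le CL^2$. Set

$$\ell(z,u)=H(z)-g(z)\operatorname{sh}u,\qquad D(z,u)=\ell(z,u)-\ell(u,u).$$

**Lemma 1.** *For all $z$ and $u$,*

$$\tfrac12\{g(z)-g(u)\}^2\le D(z,u)\le\tfrac12\cosh\{\tau(K+1)\}\cosh(\tau u)\,(z-u)^2 .$$

*Proof.* We have $D=\int_u^z(\operatorname{sh}y-\operatorname{sh}u)g'(y)\,dy$. For the lower bound use $|\operatorname{sh}y-\operatorname{sh}u|\ge|g(y)-g(u)|$. For the upper bound use the mean value theorem, $0\le g'\le1$, and the support of $g'$. ∎

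*Proof of Theorem 1(a).* With $s_{il}$ and $Y_l$ as in Section 1, take

$$X_{il}=\mu/\sqrt n+s_{il}Y_l. \tag{3.1}$$

The margins are as required and $R=I$. Every row has the same value of $S_\mu=S(x-\mu\mathbf 1/\sqrt n)$, namely $S(Y)$. Hence, for any bounded $w$,

$$|\operatorname{Cov}_\mu\{h(z),w(S_\mu)\}|=|\operatorname{Cov}\{Q_h,w(S(Y))\}|\le\operatorname{sd}(Q_h)\,\|w(S(Y))\|_2. \tag{3.2}$$

*The weight.* Let $T=S-(Z^2-1)/\sqrt n$. It is independent of $Z$ and is distributed as $(\chi^2_{n-1}-n+1)/\sqrt n$ for every $\mu$. Also

$$S_\mu=T+\mathrm{He}_2(Z-\mu)/\sqrt n .$$

By Stirling's formula, the densities of $T$ and $S(Y)$ are within constant factors of $e^{-y^2/4}$ on $|y|\le4L$. On this range the density $p$ of $T$ satisfies $-p'/p=y/2+O(L^2/\sqrt n)$.

Take $w(y)$ proportional to $w_0(L(y-y_0))^2$, where $y_0=\lambda+1/L$ and $w_0$ is a fixed smooth bump on $[0,1]$. Normalize so that $Ew(T)=1$. Then

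$$\|w(S(Y))\|_2^2\le CLe^{\lambda^2/4},\qquad E\frac{w'^2}{w}(T)\le CL^2,\qquad Ew'(T)\ge\frac{y_0}2-\frac{CL^2}{\sqrt n}, \tag{3.3}$$

the last by integration by parts.

We also have $E\sup_{|\delta|\le1/L}|w''(T+\delta)|\le CL^2$. The event $|\mathrm{He}_2(Z-\mu)|>\sqrt n/L$ has probability at most $Ce^{-c\sqrt n/L}$, whereas $\sup|w''|\le CL^3e^{\lambda^2/4}$. Taylor's formula therefore gives

$$w(S_\mu)=w(T)+n^{-1/2}w'(T)\mathrm{He}_2(Z-\mu)+\text{remainder}, \tag{3.4}$$

where the remainder has mean absolute value at most $CL^2/n$.

*Three test functions.* Take $\tau=1/(20L^2)$, and put $h_0=H$ and $h_{\pm\tau}=\mp e^{\tau^2/2}g/(2\tau)$. Their norms and suprema are at most $CL^3$. Summing over $\mu\in\{0,\tau,-\tau\}$,

$$\sum_\mu e^{\mu Z-\mu^2/2}h_\mu(z)=\ell(z,Z).$$

Write $D=D(z,Z)$. Since $\ell(Z,Z)$ is independent of $T$, (3.4) yields

$$\begin{aligned}\sum_\mu\operatorname{Cov}_\mu\{h_\mu(z),w(S_\mu)\}={}&E_0\{Dw(T)\}-E_0D\\&+n^{-1/2}\sum_\mu E_\mu\{h_\mu(z)w'(T)\mathrm{He}_2(Z-\mu)\}+O(L^5/n).\end{aligned} \tag{3.5}$$

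By Lemma 1, $|h_\mu(z)-h_\mu(Z)|\le CL^2\sqrt D$. Replacing $h_\mu(z)$ by $h_\mu(Z)$ in the second line of (3.5) thus changes it by at most

$$CL^2n^{-1/2}E_0\big\{\sqrt D\,|w'(T)|(1+Z^2)e^{|Z|}\big\}\le E_0\{Dw(T)\}+CL^6/n.$$

Here we used the arithmetic–geometric mean inequality, independence, and (3.3). After the replacement, the sum equals $Ew'(T)$ times

$$\sum_\mu Eh_\mu''(\xi+\mu)=E\{g'(\xi)\cosh\tau\xi\}\in\Big[1-\frac1{16L^2},\,2\Big].$$

Finally, Lemma 1 and (2.1) at $\mu=\pm\tau$ give

$$E_0D\le\cosh\{\tau(K+1)\}\,e^{\tau^2/2}\frac{\lambda}{2\sqrt n}\le\Big(1+\frac1{16L^2}\Big)\frac\lambda{2\sqrt n}.$$

Since $\lambda\le y_0\le L$, the left side of (3.5) is at least

$$\frac{7}{16L\sqrt n}-\frac{CL^6}n\ge\frac1{4L\sqrt n}.$$

One of the three covariances is at least a third of this. Now (3.2), (3.3) and $\|h_\mu\|\le CL^3$ prove the first assertion.

The assertion about $\hat F$ follows from (2.2) and Minkowski's inequality. Independent rows with the same means also have $R=I$, and give $\operatorname{sd}Q_h\le N^{-1/2}$. Letting $N\to\infty$ proves the bound for $\mathcal A$. ∎

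*Proof of the lower bound in Theorem 2.* Now $\mu=0$ and $\tau=0$. The variable $U=Z/\sqrt V$ is independent of $V$, with $EU^2=1$ and $E(U-Z)^2\le2/n$. Define

$$\psi(V)=E\{H(z)\mid V\},\qquad \beta(V)=E\{Ug(z)\mid V\},$$
$$b=E\{Zg(z)\},\qquad r(V)=\beta(V)-b\sqrt V .$$

The function $\psi-\beta-E\ell(U,U)=E\{D(z,U)\mid V\}$ is nonnegative. Subtracting its mean gives

$$b(\sqrt V-E\sqrt V)-ED(z,U)\le(\psi-E\psi)-(r-Er). \tag{3.6}$$

Lemma 1 gives $ED(z,U)\le\lambda/(2\sqrt n)+CLn^{-3/4}$. Moreover

$$b\ge Eg'(\xi)-\sqrt{\varepsilon(z)}\ge1-1/(8L^2),\qquad E\sqrt V\le1 .$$

The left side of (3.6) is therefore at least $1/(4L\sqrt n)$ on the event $\lambda+1/L\le S\le\lambda+2/L$. This event has probability at least $ce^{-\lambda^2/4}/L$, so

$$\operatorname{sd}\psi+\|r\|_2\ge cL^{-3/2}n^{-1/2}e^{-\lambda^2/8}. \tag{3.7}$$

Each term on the left is detected by a copula. Under (3.1) with $\mu=0$, we have $E\{Q_H\mid V(Y)\}=\psi(V(Y))$. Comparing with independent rows as $N\to\infty$ gives

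$$\operatorname{sd}\psi\le CL^2\mathcal A_0(z,\alpha). \tag{3.8}$$

For $r$, let $a^2=\alpha/2$ and let $N$ be even. Under $P'$, take

$$X_{il}=\pm aY_l+\sqrt{1-a^2}\,\xi_{il},$$

with independent standard normal $\xi_{il}$, using the plus sign for half the rows and the minus sign for the rest. Under $P$, replace the plus rows by $X_{il}=s_{il}Y_l$, where the independent signs now have mean $a$. Both laws have standard normal margins and the same $R$, and $\alpha(R)\le\alpha$ for large $N$.

Expand the odd function $f(x)=E\{g(z)\mid x\}$ in the normalized Hermite products $\mathrm{He}_{\mathbf k}$, with coefficients $f_{\mathbf k}$. Under $P'$, oddness gives $E(Q_g\mid Y)=0$, so $\operatorname{sd}_{P'}Q_g\to0$ as $N\to\infty$. Under $P$,

$$E(Q_g\mid Y)=\tfrac12\sum_{\mathbf k}\big(a^{o(\mathbf k)}-a^{|\mathbf k|}\big)f_{\mathbf k}\mathrm{He}_{\mathbf k}(Y),$$

where $o(\mathbf k)$ counts the odd entries of $\mathbf k$.

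The function $Ur(V)$ involves only indices with $o(\mathbf k)=1$. Since $E\{\sqrt V\,r(V)\}=0$, it is orthogonal to $Z$, and by symmetry to each $x_l$. It thus involves only $|\mathbf k|\ge3$. On these indices $a^{o(\mathbf k)}-a^{|\mathbf k|}\ge a/2$. Also $E\{fUr\}=\|r\|_2^2=\|Ur\|_2^2$, so the projection of $f$ on these indices has norm at least $\|r\|_2$. Consequently $\operatorname{sd}_PQ_g\ge a\|r\|_2/4$, and

$$\sqrt\alpha\,\|r\|_2\le CL\,\mathcal A_0(z,\alpha).$$

Combine this with (3.7) and (3.8). ∎

## 4 z-values with nearly multilinear laws

A polynomial is *multilinear* if it has degree at most one in each $x_l$. Because the columns are independent, the covariance of multilinear functions of two rows depends only on the two means and their correlation. We seek a rule whose conditional characteristic function $f_t(x)=E(e^{itz}\mid x)$ is nearly multilinear. Write $\bar f=N^{-1}\sum_if(X_i)$, where $X_i$ is the $i$th row.

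**Lemma 2.** *Suppose $M_t$ is a family of multilinear polynomials whose coefficients are bounded in $t$ and within $O(|t|)$ of those of the constant $1$. Suppose that, throughout a class of laws,*

$$\|\bar f_t-\bar M_t\|_2\le\delta\,|t|(1+|t|)^4\quad\text{for all }t. \tag{4.1}$$

*Then the ambiguity over that class is at most $C\delta$.*

*Proof.* Fourier inversion of $h'$ gives

$$h(z)=h(0)+\int(e^{itz}-1)\,\tilde h(t)\,\frac{dt}t,\qquad|\tilde h(t)|\le C\|h\|(1+|t|)^{-6}.$$

Substituting $M_t$ for $e^{itz}$ and taking real parts defines a multilinear $M_h$. With $f_h=E\{h(z)\mid x\}$, we get $\|\bar f_h-\bar M_h\|_2\le C\delta\|h\|$. Now

$$\operatorname{Var}Q_h=\operatorname{Var}\bar f_h+N^{-2}\sum_iE\operatorname{Var}\{h(z_i)\mid X_i\}.$$

The last term and $\operatorname{Var}\bar M_h$ are determined by the means and $R$. The triangle inequality completes the proof. ∎

Bounded $\lambda$ needs no construction. Put

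$$M_t^\circ(x)=e^{-t^2/2}\prod_l(1+itx_l/\sqrt n),$$

which has $E_\mu|M^\circ_t|^2\le e$. For real $u$, the quantity $\log(1+iu)-iu-u^2/2+iu^3/3$ has nonpositive real part and modulus at most $2u^4$. Hence for every $y\in\mathbb R^n$,

$$\Big|e^{it\sum y_l}-e^{-t^2\sum y_l^2/2}\prod_l(1+ity_l)\Big|\le|t|^3\Big|\sum y_l^3\Big|+2t^4\sum y_l^4. \tag{4.2}$$

Take $y=x/\sqrt n$. For $|t|\le n^{1/5}$ we obtain

$$\|e^{itZ}-M_t^\circ\|_2\le C(|t|^3+t^4)/n+\|e^{t^2(V-1)/2}-1\|_2\le C(t^2+t^4)/\sqrt n .$$

For larger $|t|$ the norm is at most $3\le3|t|^5/n$. So $z=Z$ has $\mathcal A\le C/\sqrt n$. This proves Theorem 1(b) for $\lambda<\lambda_0$, where $\lambda_0\ge4$ is a large absolute constant. For the rest of this section, $\lambda\ge\lambda_0$.

The rule has two steps. It shrinks an unusually dispersed row, and then adds noise that makes up the row's shortfall from a fixed level of dispersion.

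*Shrinking.* Fix a smooth function $j(u)\ge\max(u+2,0)$ that equals $0$ for $u\le-3$ and $u+2$ for $u\ge-1$. Define

$$J=\frac{j(\lambda(S-\lambda))}{\lambda},\qquad\kappa=e^{-J/\sqrt n},\qquad B=1+\frac{\lambda-1/\lambda}{\sqrt n},\qquad\sigma^2=B-\kappa^2V .$$

Since $V\le1+(\lambda-2/\lambda+J)/\sqrt n$, we have $1/(\lambda\sqrt n)\le\sigma^2\le2$. Shrinking occurs only on $\mathcal E=\{S\ge\lambda-3/\lambda\}$.

*The noise.* Let $\mathcal G$ be the set of rows satisfying

$$\max|x_l|\le n^{.02},\quad\Big|\sum x_l^3\Big|\le n^{.6},\quad\Big|\sum x_l^2-n\Big|\le n^{.7},\quad\Big|\sum x_l^4-3n\Big|\le n^{.7}.$$

Truncation and Hoeffding's inequality give $P_\mu(\mathcal G^c)\le\exp(-n^{.03})$. Put $y=\kappa x/\sqrt n$ and

$$\Gamma(\theta)=e^{3\theta^4/(4n)}\prod_l(1+\theta y_l)e^{-\theta y_l+\theta^2y_l^2/2}.$$

On $\mathcal G$ we have $\kappa=1+O(n^{-.3})$, and so

$$\sum y_l^3=O(n^{-.9}),\qquad\sum y_l^4=3/n+O(n^{-1.3}),\qquad\sum|y_l|^5=O(n^{-1.48}).$$

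Expanding the logarithm shows that $|\Gamma(\theta)|\le2$ for complex $|\theta|\le n^{.29}$.

Let $m=\lceil n^{.03}\rceil$, so that $16m/\sigma\le n^{.29}$. Write $\Gamma(\zeta/\sigma)=\sum a_k\zeta^k$. Then $a_0=1$ and $a_1=a_2=0$, and Cauchy's estimate gives $|a_k|\le2(16m)^{-k}$. Set $p=\sum_{k\le m}a_k\mathrm{He}_k$ on $\mathcal G$, and $p=1$ off $\mathcal G$. Draw $W$ from the density proportional to $\varphi\max(p,0)$, and report

$$z=\kappa Z+\sigma W. \tag{4.3}$$

This rule is sign-equivariant. Finally, put $t_*^2=\lambda\sqrt n/2$ and

$$M_t(x)=e^{-Bt^2/2+3t^4/(4n)}\prod_l(1+itx_l/\sqrt n)\quad\text{for }|t|\le t_*,$$

with $M_t=0$ for $|t|>t_*$.

**Lemma 3.** *Uniformly in $|\mu|\le1$, the rule (4.3) satisfies*

$$\|f_t(x)-M_t(\kappa x)\|_2\le\exp(-n^{.025})\min(1,|t|)\quad\text{for }|t|\le t_*, \tag{4.4}$$

$$\|f_t-M_t\|_2\le Ce^{-\lambda^2/8}\quad\text{for all }t. \tag{4.5}$$

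*Proof.* Gaussian hypercontractivity (Nelson, 1973) gives $\|\mathrm{He}_k(\xi)\|_{2m}\le(2m-1)^{k/2}\sqrt{k!}$. Hence $\|p(\xi)-1\|_{2m}\le1/4$. Where $p<0$ we have $|p-1|>1$, so the negative part of $p(\xi)$ has $L^2$ norm at most $4^{-m}$.

It follows that $E(W\mid x)=O(4^{-m})$, that $E(W^2\mid x)=1+O(4^{-m})$, and that on $\mathcal G$

$$E(e^{iuW}\mid x)=e^{-u^2/2}\sum_{k\le m}a_k(iu)^k+O\big(4^{-m}\min(1,|u|)\big).$$

For $|u|\le8m$, the polynomial is bounded by $4$ and differs from $\Gamma(iu/\sigma)$ by $O(2^{-m}\min(1,|u|))$. For larger $|u|$ it is bounded by $2e^{|u|/16}$, so its product with $e^{-u^2/2}$ is $O(2^{-m})$. Thus, for all rows and all $t$,

$$|f_t|\le4e^{-\sigma^2t^2/2}+C2^{-m}. \tag{4.6}$$

For $|t|\le t_*\le n^{.29}$ we have the identity

$$e^{it\kappa Z-\sigma^2t^2/2}\,\Gamma(it)=M_t(\kappa x).$$

On $\mathcal G$, therefore, $|f_t(x)-M_t(\kappa x)|\le C2^{-m}\min(1,|t|)$. Off $\mathcal G$ we use $|M_t(\kappa x)|\le e^{3t^4/(4n)}\le e^{\lambda^2}$, together with the fact that for $|t|\le1$ both functions are $1+O(|t|(1+|Z|))$. The Cauchy–Schwarz inequality and $\lambda^2\le n^{.02}$ now give (4.4).

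For (4.5), let $|t|\le t_*$, $a=t^2/n$ and $b=(t_*^2-t^2)/n$. A Taylor expansion gives

$$\log E_\mu\{(1+ax_1^2)e^{bx_1^2}\}=(a+b)+(a+b)^2-\tfrac32a^2+O\{(a+b)^3+(a+b)/n\}.$$

The term $-\frac32a^2$ cancels the quartic factor in $|M_t|^2$. Therefore

$$E_\mu\big\{|M_t|^2e^{(t_*^2-t^2)(V-B)}\big\}\le C\exp\{t_*^4/n-(B-1)t_*^2\}\le Ce^{-\lambda^2/4}. \tag{4.7}$$

On $\mathcal E$ the exponent $(t_*^2-t^2)(V-B)$ is at least $-1$. So $\|M_t1_{\mathcal E}\|_2\le Ce^{-\lambda^2/8}$, and $t=0$ gives the same bound for $\|1_{\mathcal E}\|_2$. Off $\mathcal E$ we have $\kappa=1$, and (4.4) applies. This proves (4.5) for $|t|\le t_*$.

For $|t|>t_*$, use (4.6), the inequality $e^{-\sigma^2t^2}\le e^{t_*^2(V-B)}$, and (4.7) at $t=0$. ∎

*Proof of Theorem 1(b).* The definition of $J$ and a normal integral give

$$JVe^{n^{-.1}S/2}\le Ce^{\lambda(S-\lambda)/4},\qquad\big\|(1+|Z|)e^{\lambda(S-\lambda)/4}\big\|_2\le Ce^{-\lambda^2/8}. \tag{4.8}$$

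For the loss, note that $\sigma^2\le B-V+2JV/\sqrt n$, that $1-\kappa\le J/\sqrt n$, and that $E_\mu V\ge1$. Hence

$$E_\mu(z-Z)^2\le\frac{\lambda-1/\lambda+Ce^{-\lambda^2/8}}{\sqrt n}+\frac Cn\le\frac\lambda{\sqrt n},$$

provided $\lambda_0$ is large enough.

For $|t|\le n^{1/5}$, differentiate $M_t(ux)$ over $\kappa\le u\le1$ to obtain

$$|M_t(\kappa x)-M_t(x)|\le C\frac J{\sqrt n}\big(|t||Z|+t^2V\big)e^{t^2(V-B)/2}.$$

By (4.8), this has $L^2$ norm at most $C|t|(1+|t|)n^{-1/2}e^{-\lambda^2/8}$. Add (4.4) to bound $\|f_t-M_t\|_2$.

For $|t|>n^{1/5}$, (4.5) gives

$$\|f_t-M_t\|_2\le C|t|^5n^{-1}e^{-\lambda^2/8}. \tag{4.9}$$

So (4.1) holds with $\delta=Cn^{-1/2}e^{-\lambda^2/8}$, and Lemma 2 applies. ∎

## 5 The complete null and Student's t

Under the complete null, the errors caused by shrinking partly cancel across rows. Define

$$e_k(x)=\binom nk^{-1/2}\sum_{|A|=k}\prod_{l\in A}x_l,\qquad\pi_k=\prod_{l<k}(1-l/n),$$

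so that

$$\prod_l(1+itx_l/\sqrt n)=\sum_{k=0}^n(it)^k(\pi_k/k!)^{1/2}e_k(x). \tag{5.1}$$

**Lemma 4.** *Assume the complete null and $\max\{\alpha(R),1/n\}\le\alpha$. Let $1\le k\le n^{.45}$ and $1\le|\gamma|\le n^{.01}$. If $\eta$ is smooth and $\eta^{(j)}(y)e^{-\gamma y}$ is integrable for $0\le j\le4$, then*

$$\Big\|\frac1N\sum_ie_k(X_i)\eta(S(X_i))\Big\|_2\le C\sqrt\alpha\,e^{2\gamma^2}\int|\eta^{(4)}(y)|e^{-\gamma y}\,dy .$$

*Proof.* By Fourier inversion, $\eta(y)$ is an integral of $e^{\zeta y}$ over $\zeta=\gamma+i\omega$. Four integrations by parts bound its weight by $|\zeta|^{-4}\int|\eta^{(4)}|e^{-\gamma y}dy$. It therefore suffices to prove

$$\Big\|\frac1N\sum_ie_k(X_i)e^{\zeta S(X_i)}\Big\|_2^2\le C|\zeta|^4\alpha\,e^{4\gamma^2}. \tag{5.2}$$

Let $(\xi_1,\dots,\xi_N)$ be one column. Put $v=\zeta/\sqrt n$ and $u_i=e^{v(\xi_i^2-1)}-1$. For all $\omega$ we have $\|u_i\|_2+\|\xi_iu_i\|_2\le C|v|$. For a pair $(i,j)$ and $a,b\in\{0,1\}$, define

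$$m_{ab}=E\{\xi_i^a\xi_j^b(1+u_i)(1+u_j^*)\},$$

where the star denotes complex conjugation. With $\Lambda=E|1+u_i|^2$, we have $|m_{00}|\le\Lambda$, $\Lambda\ge1$, and $\Lambda^n\le Ce^{4\gamma^2}$.

By independence of the columns, the inner product of the $i$th and $j$th summands in (5.2) is

$$\sum_{d}\binom kd\binom{n-k}d\,m_{11}^{k-d}(m_{10}m_{01})^d\,m_{00}^{n-k-d}.$$

Its modulus is at most $\Lambda^nq_{ij}^k$, where $q_{ij}=|m_{11}|+n|m_{10}m_{01}|$. By Cauchy–Schwarz it is also at most $\Lambda^n(1-4\gamma/\sqrt n)^{-k}\le C\Lambda^n$. It is therefore at most $C\Lambda^nq_{ij}$.

It remains to average $q_{ij}$. The largest eigenvalue of $R$ is at most $N\alpha$, so every square-integrable $\phi$ satisfies

$$N^{-1}\sum_i|E\xi_i\phi|^2\le\alpha\|\phi\|_2^2. \tag{5.3}$$

Expand $m_{11}$ into four terms and apply (5.3). The average of $|m_{11}|$ over pairs is at most

$$\alpha+C\sqrt\alpha\,|v|+C|v|^2\le C|\zeta|^2\alpha .$$

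Since $\xi_i(1+u_i)$ is odd in $\xi_i$, we have $m_{10}=E\xi_iu_j^*+O(|v|^2)$. By (5.3), the average of $n|m_{10}|^2$ is at most $Cn(\alpha|v|^2+|v|^4)\le C|\zeta|^4\alpha$. The same holds for $m_{01}$, and (5.2) follows. ∎

*Proof of the upper bound in Theorem 2, for $\lambda\ge\lambda_0$.* Use the rule (4.3). By (4.4), (4.9) and $1/n\le\sqrt{\alpha/n}$, we need only bound the row average of $M_t(\kappa x)-M_t(x)$ for $|t|\le n^{1/5}$. By (5.1), its norm is at most

$$Ce^{-t^2/2}\sum_{k\ge1}\frac{|t|^k}{\sqrt{k!}}\Big\|\frac1N\sum_ie_k(X_i)\{\kappa(X_i)^k-1\}\Big\|_2. \tag{5.4}$$

The terms with $k>n^{.45}$ total at most $|t|\exp(-n^{.45})$.

For smaller $k$, regard $\kappa^k-1$ as a function $\eta(S)$. It is supported on $S\ge\lambda-3/\lambda$, and $|\eta^{(4)}|\le C\lambda^3k/\sqrt n$. Lemma 4 with $\gamma=\lambda/4$ bounds the $k$th norm by $C\lambda^3k\sqrt{\alpha/n}\,e^{-\lambda^2/8}$. By Cauchy–Schwarz,

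$$\sum_{k\ge1}\frac{k|t|^k}{\sqrt{k!}}\le C\Big(\sum_{k\ge1}\frac{k^4t^{2k}}{k!}\Big)^{1/2}\le C|t|(1+|t|)^3e^{t^2/2}. \tag{5.5}$$

Lemma 2 finishes the proof. ∎

*Proof of Theorem 3, and of Theorem 2 for $1\le\lambda<\lambda_0$.* Now put $\kappa=e^{-(V-1)/2}$ and $z'=\kappa Z$. We have

$$\kappa\le\sqrt e,\qquad|\kappa-1|\le C|V-1|,\qquad0\le1-\kappa^2V\le C(V-1)^2 .$$

In particular $\varepsilon(z')\le C/n$. Applying (4.2) with $y=\kappa x/\sqrt n$ gives

$$\|e^{itz'}-M_t^\circ(\kappa x)\|_2\le C(t^2+t^4)/n .$$

Let $\alpha\ge\max\{\alpha(R),1/n\}$ and $|t|\le n^{1/5}$. The row average of $M_t^\circ(\kappa x)-M_t^\circ(x)$ again has norm at most (5.4). Since $\kappa\le\sqrt e$, the terms with $k>n^{.45}$ remain negligible.

For smaller $k$, split $\eta(y)=e^{-ky/(2\sqrt n)}-1$ by a fixed smooth partition of unity into parts supported on $[-1,\infty)$ and $(-\infty,1]$. Lemma 4, with $\gamma=1$ and $\gamma=-1$ respectively, bounds the $k$th norm by $Ck\sqrt{\alpha/n}$. For $|t|>n^{1/5}$, use $\|e^{itz'}-M^\circ_t\|_2\le2|t|^5/n$.

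By (5.5), condition (4.1) holds for $z'$ and $M_t^\circ$ with $\delta=C\sqrt{\alpha/n}$. This completes Theorem 2.

By (5.1), the polynomial constructed in the proof of Lemma 2 is $M_h=\sum_kc_k\sqrt{\pi_k}\,e_k$. The averages $\bar e_k$ are uncorrelated, with variances $\alpha_k$, for every copula. Hence

$$\operatorname{Var}\bar M_h=\sum_{k\ge1}c_k^2\pi_k\alpha_k .$$

Now $\pi_1=1$, $1-\sqrt{\pi_k}\le k^2/n$, $0\le\alpha_k\le1$, and $\sum k^4c_k^2\le C\|h\|^2$. Deleting the factors $\pi_k$ therefore changes the standard deviation by at most $C\|h\|/n$. This proves Theorem 3 for $z'$.

It remains to compare $z'$ with Student's z-value. Wallace (1959) proved that, for $t\ge0$ and $\nu>1/2$,

$$u\sqrt{1-1/(2\nu)}\le\Phi^{-1}(F_\nu(t))\le u,\qquad u^2=\nu\log(1+t^2/\nu).$$

Here $\nu=n-1$ and $u^2=-(n-1)\log(1-U^2/n)$. On $U^2\le n/2$, Student's z-value therefore differs from $U$ by at most $C(1+|U|^3)/n$. The complementary event is exponentially rare, and both variables have bounded moments of every order. Also $|z'-U|\le C|U|(V-1)^2$.

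Student's z-value is thus within $C/n$ of $z'$ in $L^4$ under the null. Since $h$ is Lipschitz, Theorem 3 follows. Cauchy–Schwarz with the likelihood ratio also shows that Student's z-value has loss $O(1/n)$. ∎

## 6 Remarks

**A. Correlations of the z-values.** Definition (2.3) supplies the correlations of the data, which are what Efron's method estimates. For nearly efficient rules, supplying the exact correlations of the z-values as well does not remove the $n^{-1/2}$ barrier. The example uses correlations of constant size and a trigonometric summary.

**Proposition 1.** *There is an absolute $\lambda_1>0$ with the following property. For every rule with $\varepsilon(z)\le\lambda_1/\sqrt n$ and all large $N$, there are two complete-null laws with the same $R$ and the same correlation matrix of z-values, under which the values of $\operatorname{sd}Q_h$ differ by at least $c/\sqrt n$. Here $h(z)=\sin tz+\cos tz$, with $t=1$ or $3/2$.*

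*Proof.* Let $q(x)=(\sin x+\cos x-e^{-1/2})/3$. Then $|q|\le1$ and $Eq(\xi)=0$, while $q_1=E\xi q(\xi)$ and $q_2=E\xi^2q(\xi)$ are nonzero.

Generate a column as follows. With probability $1/2$ it is equicorrelated normal with correlation $r$. Otherwise, draw one fair sign $s$, and then draw independent entries with density $\varphi(1+s\sqrt b\,q)$. Consider the two choices

$$(t,r,b)=(1,1,1)\quad\text{and}\quad(3/2,\,0,\,2/3).$$

For two entries $\xi,\xi'$ of a column, both choices give

$$E\{t(\xi+\xi')\mid\xi\}=k(\xi):=\tfrac32\xi+\tfrac12q_1q(\xi),\qquad t^3E(\xi+\xi')^3=3t^2q_1q_2 .$$

Put $v=E\operatorname{Var}(\xi'\mid\xi)$ and $\Omega=n^{-1/2}\sum k(x_l)$. For two rows $x,x'$, expanding the characteristic functions column by column gives

$$E\{e^{it(Z+Z')}\mid x\}=e^{i\Omega-t^2v/2}+O_{L^2}(n^{-1/2}),$$

$$E\sin t(Z+Z')=-\frac{t^2q_1q_2}{2\sqrt n}\,e^{-\{Ek(\xi)^2+t^2v\}/2}+O(1/n).$$

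Expand $\sin t(z+z')$ to first order in $z-Z$ and $z'-Z'$. Then

$$\frac{e^{t^2v/2}}t\,E\sin t(z+z')=2E\{(z-Z)\cos\Omega\}-\frac{tq_1q_2}{2\sqrt n}\,e^{-Ek(\xi)^2/2}+O\{\varepsilon(z)+1/n\}.$$

The first term on the right is the same for both choices, and the second is not. If $\lambda_1$ is small, one choice therefore has $|E\sin t(z+z')|\ge c/\sqrt n$.

Compare this law with that of $-X$. By sign-equivariance, both correlation matrices are unchanged. As $N\to\infty$, the difference between the two variances of $Q_h$ tends to $2E\sin t(z+z')$. Since $h$ is bounded, the claim follows. ∎

**B. The unsmoothed cdf.** For the rule (4.3), the density of $W$ has total variation at most $C$, because $\sum_{k\le m}a_k^2(k+1)!\le C$. Thus $|f_t|\le C/(\sigma|t|)\le Cn/|t|$.

Write $P(z>x\mid\text{row})$ by the inversion formula, and integrate $\|f_t-M_t\|_2/|t|$. Use the proof of Theorem 1(b) for $|t|\le1$, and (4.5) together with the bound just given for larger $|t|$. As in Lemma 2, the ambiguity of $\operatorname{sd}\hat F(x)$ is at most

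$$C(\lambda^2+\log n)e^{-\lambda^2/8},$$

uniformly in $x$. With Theorem 1(a), the exponent $\lambda^2/8$ is therefore sharp for $\hat F$ itself when $\lambda^2/\log n\to\infty$.

**C. Normality of pairs.** For fixed $t,u$ and $i\ne j$, the expectation $E\{M_t(X_i)M_u(X_j)\}$ equals

$$e^{-B(t^2+u^2)/2+3(t^4+u^4)/(4n)}\Big\{1+\frac{it\mu_i+iu\mu_j-tu(\rho_{ij}+\mu_i\mu_j/n)}n\Big\}^n .$$

Under (4.3), the characteristic function of $(z_i,z_j)$ is thus bivariate normal up to $O(n^{-1}+n^{-1/2}e^{-\lambda^2/8})$, for every copula. The means are $\mu_i,\mu_j$, the variances are $B$, and the covariance is $\rho_{ij}$. At $\lambda=2\sqrt{\log n}$, this is a bivariate counterpart of Efron's second-order normality theorem.

**D. Scope.** The lower bounds include exact z-values. The rule (4.3) is only approximately normal under the null, and it is an optimality construction rather than a practical proposal. The upper bounds use normal margins with known variance. Procedures that first standardize the columns of $X$, as was done for the leukemia data, are not row-wise and are not covered. The powers of $L$ have not been optimized.

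## 7 Summary

For smooth summaries of row-wise, sign-equivariant statistics, in the one-sample model with normal margins and local means, we have found how far the means and correlations of the data determine accuracy.

- With a waste of $\lambda\sqrt n$ observations, $\lambda\le n^{1/100}$, the optimal error is $n^{-1/2}e^{-\lambda^2/8}$, up to a power of $1+\lambda$. The lower bound already holds for uncorrelated rows.
- Second-order accuracy requires $(2+o(1))\sqrt{n\log n}$ observations to be given up, and this suffices.
- Under the complete null, with $\alpha\ge1/n$ and $\lambda\ge1$, the optimal error is smaller by a factor $\sqrt\alpha$. Student z-values with Efron's normal-theory formula attain the order $\sqrt{\alpha/n}$, which is optimal among rules wasting $O(\sqrt n)$ observations.
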